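# Exact Regression under Finite-State Sign Constraints in Near-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sign skeleton of a sequence records where it rises, falls, or stays constant. Many regressions used in nonlinear filtering and changepoint detection constrain nothing else. Their least absolute error versions reduce to a small alphabet of output levels, whereas their least squares versions have been thought to need separate treatment. We show that a common reduction exists for all convex losses, provided one quantizes the *jumps* of the output instead of its levels. For any fixed regular language of skeletons whose feasible set is closed, the data determine $O(N\log N)$ position-threshold pairs such that every jump of some optimal solution passes through one of them. As a consequence, every such least squares regression in $\mathbb R^N$ can be computed exactly in $O(N\log^4N\log^*N)$ arithmetic operations in the worst case. The same bound holds for graph-constrained changepoint models with up and down edges and nonnegative penalties. Two more logarithmic factors suffice for least absolute error.

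## I. Introduction

The *sign skeleton* of $\mathbf x\in\mathbb R^N$ is the word $\mathbf s_{\mathbf x}\in\{-,0,+\}^{N-1}$ whose $n$-th letter is the sign of $x(n+1)-x(n)$ [2]. We study the problem

$$\textbf{minimize}:\ \sum_{n=1}^N\rho_n(x(n))$$

$$\textbf{subject to}:\ \mathbf s_{\mathbf x}\in\mathcal L$$

where $\mathcal L$ is a set of words and the losses $\rho_n$ are convex. Given data $\mathbf y$, the choice $\rho_n(\mu)=(y(n)-\mu)^2$ gives Least Squares (LS) regression, and $\rho_n(\mu)=|y(n)-\mu|$ gives Least Absolute Error (LAE) regression.

Sidiropoulos and Bro [1] treated four problems of this form: locally monotonic, piecewise monotonic, runlength-constrained, and oligo-modal regression. They observed that a LAE solution can always be assembled from the $N$ input values, so that all four LAE problems yield to Dynamic Programming (DP). For LS the candidate levels are the quadratically many segment averages, and neighboring levels are coupled by inequalities. They concluded that the LS problems have no comparable universal solution, and handled each separately, two of them only approximately.

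In all four problems, $\mathcal L$ is recognized by a finite automaton. We therefore ask: *does this property alone make exact LS regression fast, and is there a quantization result that explains why?*

The answer to both parts is yes, when the feasible set is closed. To enforce $x(h)\le x(h+1)$ one does not need to know either level. It is enough to name a threshold that separates them. We prove that $O(\log N)$ thresholds per position suffice on average, and that they can be computed in advance. Once the thresholds are chosen, the constant pieces of the output decouple.

For a fixed automaton, this leads to an exact LS algorithm using $O(N\log^4N\log^*N)$ operations, where $\log^*$ is the iterated logarithm. The method also covers penalized changepoint models, LAE regression, and digital regression under any convex loss. Throughout, arithmetic operations and comparisons on real numbers have unit cost.

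### A. Organization

Section II proves the quantization result. Section III defines finite-state regression, reviews earlier algorithms, states the complexity theorem, and derives a DP recursion. Section IV evaluates batches of transitions of this recursion quickly. Section V assembles the algorithm and counts operations, and Section VI concludes. The Appendix describes a pooling routine used in Section II.

## II. A General Quantization Result for Jumps

We replace the constraint by a penalty $\Psi$, defined on all words over $\{-,0,+\}$, with values in $\mathbb R\cup\{\infty\}$:

$$\textbf{minimize}:\ \mathcal J(\mathbf x)=\sum_{n=1}^N\rho_n(x(n))+\Psi(\mathbf s_{\mathbf x}).\tag{1}$$

A hard constraint corresponds to $\Psi=0$ on $\mathcal L$ and $\Psi=\infty$ elsewhere. Each $\rho_n:\mathbb R\to\mathbb R$ is convex and tends to $\infty$ in both directions. We take $N\ge2$, suppose that (1) is feasible, and make two assumptions, the second involving integers $T\ge0$ and $p\ge1$.

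- **(A1)** Replacing a nonzero letter by $0$ never increases $\Psi$.
- **(A2)** $\Psi(\mathbf u\,0^{T}\,\mathbf v)=\Psi(\mathbf u\,0^{T+p}\,\mathbf v)$ for all words $\mathbf u,\mathbf v$.

For a hard constraint, (A1) says that the feasible set is closed. Assumption (A2) says that the length of a long constant stretch matters only modulo $p$. No automaton is needed in this section.

By (A1), $\mathcal J$ is lower semicontinuous, so its minimizers form a nonempty compact set. A minimizer with the smallest value of $\sum_nx(n)$ will be called a *lowest solution*. A *streak* of $\mathbf x$ is a maximal block $(h,i]=\{h+1,\dots,i\}$ on which $\mathbf x$ is constant.

For $0\le h<i\le N$, let

$$C(h,i;\mu)=\sum_{n=h+1}^i\rho_n(\mu),$$

and let $m(h,i)=m(i,h)$ be the least minimizer of this function. It is the segment average for LS and the lower median for LAE. The function $C(h,i;\cdot)$ is strictly decreasing to the left of $m(h,i)$ and nondecreasing to its right. Consequently, for $g<h<i$,

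$$\min\{m(g,h),m(h,i)\}\ \le\ m(g,i)\ \le\ \max\{m(g,h),m(h,i)\}.\tag{2}$$

This is the Cauchy mean value property familiar from monotone regression [7].

The first lemma is a version of Lemma 1 of [1], which extends Lemma 4 of [2].

*Lemma 1:* In a lowest solution, each streak $(h,i]$ has level $m(h,i)$.

*Proof:* A small change in the level of a streak preserves the skeleton. If the level is below $m(h,i)$, raising it reduces $\mathcal J$. If it is above, lowering it reduces $\sum_nx(n)$ without increasing $\mathcal J$. ■

Next we vary the position of a jump instead of a level.

*Lemma 2:* Let $(g,h]$ and $(h,i]$ be streaks of a lowest solution, both longer than $T$, with levels $\nu<\nu'$. Let $g+T<t<i-T$ and $t\equiv h\pmod p$. Then

$$m(t,h)<\nu'\ \text{ if }t<h,\qquad\qquad m(h,t)>\nu\ \text{ if }t>h.$$

If instead $\nu>\nu'$, both conclusions are reversed.

*Proof:* Move the jump from $h$ to $t$, keeping both levels. Two runs of zeros in the skeleton change length by multiples of $p$, and each has at least $T$ letters before and after the move. By (A2), $\Psi$ is unchanged.

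If $t<h$, the move raises the block $(t,h]$ from $\nu$ to $\nu'$. When $m(t,h)\ge\nu'$, this strictly reduces $\mathcal J$. If $t>h$, the move lowers $(h,t]$ from $\nu'$ to $\nu$. When $m(h,t)\le\nu$, this reduces $\sum_nx(n)$ without increasing $\mathcal J$. Neither can happen in a lowest solution. The case $\nu>\nu'$ follows by reversing time. ■

A *dyadic interval* is a set $\{k2^j,\dots,(k+1)2^j-1\}\cap\{0,\dots,N\}$ with $0\le j\le\lceil\log_2(N+1)\rceil$. These intervals form a binary tree, and we call the children of an interval its halves. A *cell* of a dyadic interval is its intersection with one residue class modulo $p$. For a cell $B$ and $h\in B$, define

$$\mathrm{lo}_B(h)=\max_{t\in B,\ t<h}m(t,h),\qquad \mathrm{hi}_B(h)=\min_{t\in B,\ t>h}m(h,t),$$

with $\max\emptyset=-\infty$ and $\min\emptyset=\infty$. The Appendix computes all these numbers with $O(|B|)$ evaluations of $m$.

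Let $k$ be an index lying to the left of all of $B$, or to the right of all of $B$. We call $h\in B$ a *contact* of $k$ if

$$\mathrm{lo}_B(h)<m(h,k)<\mathrm{hi}_B(h).$$

For LS, $m$ is the slope of a chord of the cumulative sum diagram. A contact is then the point where a tangent drawn from point $k$ touches the lower convex hull of the points of $B$.

*Lemma 3:* An index $k$ has at most one contact in $B$. Given the ordered list of those $h$ with $\mathrm{lo}_B(h)<\mathrm{hi}_B(h)$, the contact can be found, or shown not to exist, with $O(\log N)$ evaluations of $m$.

*Proof:* We drop the subscript $B$. Let $h^*$ be a contact. We claim that, for $h\in B$,

$$m(h,k)\ge\mathrm{hi}(h)\ \text{ if }h<h^*,\qquad m(h,k)\le\mathrm{lo}(h)\ \text{ if }h>h^*.\tag{3}$$

If $h<h^*$, then

$$\mathrm{hi}(h)\le m(h,h^*)\le\mathrm{lo}(h^*)<m(h^*,k).$$

By (2), $m(h,k)\ge m(h,h^*)$ when $k$ is on the right, and $m(h,k)\ge m(h^*,k)$ when $k$ is on the left. Either inequality gives the first part of (3).

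If $h>h^*$, then

$$m(h^*,k)<\mathrm{hi}(h^*)\le m(h^*,h)\le\mathrm{lo}(h).$$

By (2), $m(h,k)\le m(h^*,k)$ when $k$ is on the right, and $m(h,k)\le m(h^*,h)$ when $k$ is on the left. This gives the second part.

Uniqueness follows from (3). On the given list the two alternatives in (3) exclude each other, so they direct a binary search. ■

*Definition 1:* A *gate* is a triple $(h,\sigma,\varepsilon)$ with $1\le h<N$, $\sigma\in\mathbb R$ and $\varepsilon\in\{+,-\}$. A jump of $\mathbf x$ at $h$ *passes through* this gate if it has sign $\varepsilon$ and $\sigma$ lies in the closed interval with endpoints $x(h)$ and $x(h+1)$.

*Theorem 1:* There is a set $\Gamma$ of $O(N(T+p\log N))$ gates, depending only on the losses and on $T$ and $p$, with the following property. For every $\Psi$ satisfying (A1) and (A2), every jump of every lowest solution of (1) passes through a gate of $\Gamma$. The set can be constructed with $O(N(T+p\log^2N))$ operations and evaluations of $m$.

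*Proof:* We take three kinds of rising gates, omitting any whose indices are out of range.

1. The gates $(h,m(h,k),+)$ with $1\le|k-h|\le T$.
2. For each cell $B$ and $h\in B$, the gates $(h,\mathrm{lo}_B(h),+)$ and $(h,\mathrm{hi}_B(h),+)$, when these thresholds are finite.
3. For each dyadic interval, with left half $W_1$ and right half $W_2$, the gates $(h,m(h,k),+)$ in which
   - $k-T\in W_2$ and $h$ is the contact of $k$ in a cell of $W_1$, or
   - $k+T\in W_1$ and $h$ is the contact of $k$ in a cell of $W_2$.

There are $O(TN)$ gates of the first kind. Each level of the tree contributes $O(N)$ of the second kind and, by Lemma 3, $O(pN)$ of the third. The construction cost follows from Lemma 3 and the Appendix.

Consider a rise between streaks $(g,h]$ and $(h,i]$ of a lowest solution. By Lemma 1, their levels are $\nu=m(g,h)$ and $\nu'=m(h,i)$. If either streak has length at most $T$, the jump passes through a gate of the first kind.

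Otherwise $g+T<h<i-T$. Take the lowest node of the tree that contains $h$ and at least one of $g+T$ and $i-T$. Let $W$ be its half containing $h$. Then $W$ contains neither of those two indices, so it lies strictly between them. If $W$ is the left half, the other half contains $i-T$, and we put $k=i$. If $W$ is the right half, the other half contains $g+T$, and we put $k=g$.

Let $B$ be the cell of $W$ containing $h$. Lemma 2 applies to every $t\in B\setminus\{h\}$, so

$$\mathrm{lo}_B(h)<\nu',\qquad\mathrm{hi}_B(h)>\nu.$$

If $\mathrm{lo}_B(h)\ge\nu$ or $\mathrm{hi}_B(h)\le\nu'$, the jump passes through a gate of the second kind. In the remaining case,

$$\mathrm{lo}_B(h)<\nu<\nu'<\mathrm{hi}_B(h).$$

Since $m(h,k)$ equals $\nu$ or $\nu'$, the index $h$ is the contact of $k$ in $B$, and the jump passes through a gate of the third kind.

For falling gates, carry out the construction with $-m$ in place of $m$ and negate the resulting thresholds. The function $-m$ satisfies (2), and the last sentence of Lemma 2 supplies the required inequalities. ■

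One set $\Gamma$ thus serves all penalties that share $T$ and $p$. Without (A2), a quadratic number of gates can be necessary. To see this, take LS with $\mathbf y=(1,1,-2,1,1,-2,\dots)$, and let $h\equiv1\pmod3$ lie in the middle third of the sequence. Allow jumps only at $h-6j-4$, $h$ and $h+6j+1$. This constraint satisfies (A1), and its regression rises at $h$ from $1/(6j+4)$ to $1/(6j+1)$. These intervals are disjoint for different $j$, so serving all such constraints takes $\Omega(N^2)$ gates.

## III. Finite-State Regression

### A. Background

*Definition 2:* A penalty $\Psi$ is *finite-state*, with parameters $(q,T,p)$, if it satisfies (A1) and can be written as

$$\Psi(s_1\cdots s_\ell)=\min_{r_0,\dots,r_\ell\in\{1,\dots,q\}}\Big[a(r_0)+\sum_{n=1}^{\ell}A_{s_n}(r_{n-1},r_n)+b(r_\ell)\Big],$$

where $a,b,A_-,A_0,A_+$ have entries in $\mathbb R\cup\{\infty\}$, and $A_0^{T+p}=A_0^T$. Matrix powers are taken in the $(\min,+)$ sense.

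The last condition implies (A2). There are two main sources of examples.

*Regular constraints.* Let $\mathcal L$ be a regular language with a closed feasible set. Give weight $0$ to the transitions, initial states and final states of an automaton for $\mathcal L$, and weight $\infty$ to everything else. There are finitely many $q\times q$ matrices with entries $0$ and $\infty$, so suitable $T$ and $p$ exist. This covers local monotonicity and piecewise monotonicity of a fixed degree, a fixed minimum runlength, and a fixed upper bound on the number of peaks. It also covers all finite intersections and unions of these.

If the feasible set is not closed, a regression need not exist. Adding a $0$-transition parallel to each nonzero transition then gives an automaton for the closure, over which the infimum is the same.

*Graph-constrained changepoint models* [4], [5]. Here each constant piece is assigned a vertex of a directed graph with $q$ vertices. Staying at a vertex is free. Each edge carries a nonnegative penalty, and may require that the level not decrease, or not increase. Let $A_\pm(r,r')$ be the least penalty of an edge from $r$ to $r'$ that permits the given sign. Let $A_0$ equal $\min(A_+,A_-)$ off the diagonal and $0$ on it. Then $A_0\le A_\pm$ gives (A1), and $A_0^q=A_0^{q-1}$ because shortest paths are simple. The up-down model used for peak detection has $q=2$. Models that prescribe a minimum jump size, or a decay within pieces, are not covered.

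### B. Previous Approaches

Earlier exact algorithms fall into three groups.

- *DP over an alphabet.* Sidiropoulos [3] solves locally monotonic regression of degree $\alpha$ over an alphabet $\mathcal A$ in $O(|\mathcal A|^2\alpha N)$ operations. This underlies the cubic LAE bounds of [1]. A trellis with a node for each position and letter has $N|\mathcal A|$ nodes, which is already quadratic for LAE.
- *Algorithms for particular shapes.* These include monotone regression [6], regression with a bounded number of monotone sections [8], unimodal regression [9], and monotone regression with few steps [10]. Several are faster on their own problem than the general method below.
- *Functional pruning.* Hocking *et al.* [4] and Runge *et al.* [5] solve graph-constrained models by propagating the optimal cost as a function of the current level. This is the closest work in scope. Its running time depends on the number of pieces in these functions, and the reported log-linear behavior is empirical.

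The link between optimal changepoints and convex hulls of cumulative sums is known [11]. Comparisons of segment means have also been used for pruning when segments are fitted independently [12]. Lemma 2 is in the same spirit. Theorem 1 uses such comparisons to remove the coupling between neighboring levels.

We know of no published subquadratic worst-case bound for general finite-state LS regression, or even for the up-down model. We prove the following.

*Theorem 2:* Let $\Psi$ be finite-state with $q,T,p\le N$, and put $\kappa=q^2(T+p)^2$. Problem (1) can be solved exactly and deterministically:

- **(a)** over $\mathbb R^N$, for $\rho_n(\mu)=w_n(y(n)-\mu)^2$ with $w_n>0$, in $O(\kappa N\log^4N\log^*N)$ operations;
- **(b)** over $\mathcal A^N$, for any convex losses and any finite $\mathcal A\subset\mathbb R$ with $|\mathcal A|\ge2$ whose $j$-th smallest letter is accessible in constant time, in $O(\kappa N\log^4N\log^*N\log|\mathcal A|)$ operations and evaluations of $C(h,i;\mu)$;
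- **(c)** over $\mathbb R^N$, for LAE, in $O(\kappa N\log^6N\log^*N)$ operations.

We treat (a) and (b) together, and deduce (c) from (b).

In case (a), put $\mathcal A=[\min_ny(n),\max_ny(n)]$. In case (b), replace each loss by its piecewise linear interpolant on $\mathcal A$. Continue it linearly beyond the extreme letters, steeply enough that it stays convex and tends to $\infty$. In both cases every $m(h,i)$ lies in $\mathcal A$, so by Lemma 1 a lowest solution lies in $\mathcal A^N$. From now on, all intervals of levels are intersected with $\mathcal A$.

### C. Dynamic Programming over Gates

For $\gamma=(h,\sigma,+)$, let $\mathrm{In}(\gamma)=(-\infty,\sigma]$ and $\mathrm{Out}(\gamma)=[\sigma,\infty)$. For a falling gate, exchange the two. Add a start gate at position $0$ and an end gate at position $N$, neither of which restricts the level.

Set $D(\mathrm{start},r)=a(r)$. For a gate $\gamma'$ at position $i\ge1$, define

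$$E(\gamma',r')=\min\big[D(\gamma,r)+A_0^{\,i-h-1}(r,r')+C(h,i;\mu)\big].\tag{4}$$

The minimum is over gates $\gamma$ at positions $h<i$, states $r$, and levels $\mu\in\mathrm{Out}(\gamma)\cap\mathrm{In}(\gamma')$. If $i<N$ and $\gamma'$ has sign $\varepsilon$, define

$$D(\gamma',r'')=\min_{r'}\big[E(\gamma',r')+A_\varepsilon(r',r'')\big].\tag{5}$$

*Proposition 1:* The optimal value of (1) is $\min_r[E(\mathrm{end},r)+b(r)]$, and backtracking yields a minimizer.

*Proof:* Any chain of choices in (4) and (5) defines a piecewise constant $\mathbf x$. It also defines a word, with the signs of the chosen gates at their positions and zeros elsewhere. At each chosen gate, $\mathbf x$ either jumps in the indicated direction or stays constant. Thus $\mathbf s_{\mathbf x}$ is obtained from that word by replacing some letters by $0$. By (A1), $\mathcal J(\mathbf x)$ is at most the cost of the chain.

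Conversely, take a lowest solution. Theorem 1 supplies a gate for each of its jumps. These gates, the levels of the solution, and an optimal state sequence for its skeleton form a chain whose cost is the optimal value. ■

Direct evaluation of (4) would examine all pairs of gates. We avoid this by evaluating transitions in batches.

## IV. Fast Evaluation of a Batch of Transitions

A *batch* consists of *sources* $u=(h_u,O_u,c_u)$ and *targets* $(i,I)$, together with an index $z$ such that $h_u\le z<i$ for all of them. Each $c_u$ is real. Each of $O_u$ and $I$ is a closed half-line or the whole line. For each target we want

$$\min_u\ \min_{\mu\in O_u\cap I}\big[c_u+C(h_u,i;\mu)\big]\tag{6}$$

and a source and level attaining it. An empty minimum is $\infty$. Let $L$ be the total number of sources and targets.

In this section we count *primitive steps*. A primitive step is an ordinary operation or one of the following:

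- comparing two interval endpoints;
- minimizing a function $c_u+C(h_u,i;\cdot)$ over an interval, or comparing two such minima;
- splitting an interval according to which of two such functions is smaller;
- one visibility test, as defined in subsection IV-B.

Section V bounds the cost of these steps.

### A. The Lower Envelope of the Sources

Let $f_u(\mu)=c_u+C(h_u,z;\mu)$ on $O_u$, where $C(z,z;\cdot)=0$. The expression in (6) equals $f_u(\mu)+C(z,i;\mu)$, so the best source at a given level does not depend on the target. Label each level in $\bigcup_uO_u$ by its best source, breaking ties by a fixed order of the sources.

*Lemma 4:* There are $O(L\log^*L)$ maximal intervals of constant label. They can be found in $O(L\log L\log^*L)$ primitive steps.

*Proof:* If $h_u\le h_v$, then $f_u-f_v=c_u-c_v+C(h_u,h_v;\cdot)$ is convex. The part of $O_u\cap O_v$ on which $u$ is preferred to $v$ is therefore an interval. On each side of $O_u\cap O_v$, at most one of the two sources is available. Hence the preference between $u$ and $v$ changes at most four times, and at most once if their domains are disjoint.

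The label sequence thus has no alternating subsequence of length six. It is a Davenport–Schinzel sequence of order four, and such a sequence on $L$ symbols has length $O(L\log^*L)$ [13], [14].

To compute it, divide the sources into two equal groups and recurse. Overlay the two resulting partitions, split each overlay interval into at most three parts, and join adjacent parts with the same label. Each level of the recursion takes $O(L\log^*L)$ steps. ■

Let $K_1,K_2,\dots$ be the closures of these intervals, from left to right, and let $u_j$ be the label of the $j$-th. We call them *pieces*. They satisfy $K_j\subset O_{u_j}$ and $\max K_j\le\min K_{j+1}$. In (6) we may therefore replace the sources by the pieces.

### B. A Backward Sweep over the Targets

Introduce an auxiliary slope $\lambda\in\mathbb R$, and put

$$\Delta_j(i,\lambda)=\min_{\mu\in K_j}\big[c_{u_j}+C(h_{u_j},i;\mu)-\lambda\mu\big].$$

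For $j^-<j<j^+$, say that $j$ is *visible between $j^-$ and $j^+$ at time $i$* if, for some $\lambda$,

$$\Delta_j(i,\lambda)<\Delta_{j^-}(i,\lambda)\qquad\text{and}\qquad\Delta_j(i,\lambda)\le\Delta_{j^+}(i,\lambda).\tag{7}$$

*Property 1:* For $j<j'$, the set $U_{j,j'}(i)=\{\lambda:\Delta_{j'}(i,\lambda)<\Delta_j(i,\lambda)\}$ is closed under increasing $\lambda$.

*Proof:* Increase $\lambda$ by $\delta>0$. Then $\Delta_j$ decreases by at most $\delta\max K_j$, while $\Delta_{j'}$ decreases by at least $\delta\min K_{j'}$. ■

*Property 2:* If $j$ is visible between $j^-$ and $j^+$ at time $i$, the same holds at every time $i'>i$.

*Proof:* Let $\lambda$ satisfy (7), and let $\mu_0$ attain $\Delta_j(i,\lambda)$. Let $\beta$ be a subgradient of $C(i,i';\cdot)$ at $\mu_0$. The function $C(i,i';\mu)-\beta\mu$ attains its minimum, say $\eta$, at $\mu_0$. Hence

$$\Delta_l(i',\lambda+\beta)\ge\Delta_l(i,\lambda)+\eta$$

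for every piece $l$, with equality for $l=j$. So $\lambda+\beta$ satisfies (7) at time $i'$. ■

When time runs backward, a piece that has become invisible can therefore be discarded for good. We schedule these deletions as events, in the manner of kinetic data structures [15].

*Lemma 5:* Given $k$ consecutive pieces and $\ell$ times $i>z$, a piece minimizing $\Delta_j(i,0)$ can be found for each of these times in a total of $O((k+\ell)\log(k+\ell))$ primitive steps.

*Proof:* Process the times in decreasing order. Keep the surviving pieces in a linked list, which is also stored in a balanced search tree.

For each interior member of the list, find the first remaining time, in processing order, at which it is not visible between its current neighbors, if there is one. By Property 2, this is a binary search. Keep these deletion times in a priority queue. Before treating a time $i$, repeatedly delete a member that is due, and recompute the deletion times of its two neighbors, until no member is due. There are $O(k)$ searches and queue updates in all.

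A deleted piece $j$ fails (7) at $\lambda=0$, with the neighbors it had when deleted, at the time of deletion and at all remaining times. At none of these times is it the minimizer of least index among the original $k$ pieces. Thus the list contains a minimizer whenever a time is treated.

When time $i$ is treated, every interior member $j$ is visible between its neighbors. Some $\lambda$ then lies in $U_{j^-,j}(i)$ but not in $U_{j,j^+}(i)$. By Property 1,

$$U_{j,j^+}(i)\subset U_{j^-,j}(i).$$

The inequality $\Delta_{j^+}(i,0)<\Delta_j(i,0)$ therefore holds on an initial part of the list and fails on the rest. The first member at which it fails is a minimizer, and the last member is one if it never fails. A descent of the search tree finds it. ■

*Proposition 2:* A batch of size $L\ge2$ can be evaluated in $O(L\log^2L\log^*L)$ primitive steps.

*Proof:* Compute the pieces by Lemma 4, and build a balanced binary tree over them.

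Consider a target $(i,I)$. At most three pieces contain the endpoint of $I$. We locate them by binary search and minimize over their intersections with $I$ directly. All other pieces that meet $I$ lie inside it, and they form a prefix or a suffix of the sequence of pieces. Assign the target to the $O(\log L)$ tree nodes that partition this prefix or suffix.

Apply Lemma 5 at each node. Each target and each of the $O(L\log^*L)$ pieces takes part in $O(\log L)$ applications, which gives the stated bound.

Comparing the candidates for a target identifies an optimal source $u$. Finally, take for $\mu$ the point of $O_u\cap I$ nearest to $m(h_u,i)$, and evaluate (6) there. ■

## V. The Complete Algorithm and Its Complexity

### A. Scheduling the Batches

Construct $\Gamma$, and then visit $z=0,1,\dots,N-1$ in order. At step $z$, first obtain $D$ for the gates at position $z$, from (5) or from the initial condition. Then run the batches below, once for each state $r$. A gate $\gamma$ at position $h$ acts as the source $(h,\mathrm{Out}(\gamma),D(\gamma,r))$, unless this cost is infinite. A gate $\gamma'$ at position $i$ acts as the target $(i,\mathrm{In}(\gamma'))$.

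- *Short transitions.* For each $i$ with $z<i\le z+T$, use the gates at $z$ as sources and the gates at $i$ as targets.
- *Long transitions.* Take the lowest node of the dyadic tree containing both $z$ and $z+1$, with halves $W_1\ni z$ and $W_2\ni z+1$. For each cell $B$ of $W_1$, use the gates at positions in $B$ as sources. Use the gates at positions $i$ with $i-T\in W_2$ as targets.

In a long batch, $i-h-1\ge T$ and all source positions $h$ are congruent modulo $p$. So in either kind of batch, the matrix $A_0^{\,i-h-1}$ is the same for all sources once the target is fixed. Adding its $r$-th row to the value (6) updates the $q$ numbers $E(\gamma',\cdot)$.

Every pair of positions $h<i$ is covered at some step $z<i$. If $i-h\le T$, it is covered by a short batch. Otherwise it is covered at the node whose two halves separate $h$ from $i-T$. Thus (4) is complete at position $i$ before it is used, and Proposition 1 shows that the output is optimal.

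There are $O(N(T+p\log N))$ gates, and each occurs in $O(q(T+p\log N))$ batches. By Proposition 2, each occurrence costs $O(\log^2N\log^*N)$ primitive steps, plus $O(q)$ for the update. The total is

$$O\Big(qN\,(T+p\log N)^2\,\big(q+\log^2N\log^*N\big)\Big)=O\big(\kappa N\log^4N\log^*N\big)\tag{8}$$

primitive steps. This also covers the construction of $\Gamma$, the powers of $A_0$, the evaluations of (5), and backtracking. It remains to bound the cost of one primitive step.

### B. The LS Case

Prefix sums of $w_n$, $w_ny(n)$ and $w_ny(n)^2$ give $m(h,i)$ and the coefficients of $C(h,i;\cdot)$ in constant time. An endpoint of a piece is a gate threshold, an endpoint of $\mathcal A$, or a root of some $f_u-f_v$, which has degree at most two. We represent a root by the coefficients of its polynomial and an indication of which root is meant.

Every test in Section IV, including (7), is then one of finitely many fixed first-order formulas over the reals, applied to a bounded number of stored values. By Tarski's theorem [16], each such formula is equivalent to a fixed Boolean combination of polynomial inequalities in those values. Each test therefore takes $O(1)$ arithmetic operations and comparisons.

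The last step in the proof of Proposition 2 uses only a weighted average and gate thresholds. Hence no roots enter $D$ or $E$, and algebraic degrees do not grow from one batch to the next. Together with (8), this proves Theorem 2(a).

### C. The Digital Case

Minimizing a convex function over consecutive letters, or finding one of its sublevel sets, takes $O(\log|\mathcal A|)$ evaluations by binary search. This handles every primitive step except the visibility test.

The pieces are now disjoint sets of consecutive letters. At time $i$, the points

$$\big(\mu,\ c_{u_j}+C(h_{u_j},i;\mu)\big),\qquad\mu\in K_j,$$

form a convex chain, and $\Delta_j(i,\lambda)$ is the intercept of its supporting line of slope $\lambda$. For $j<j'$, it follows that $U_{j,j'}(i)=(\lambda_{j,j'},\infty)$, where $\lambda_{j,j'}$ is the slope of the common lower tangent of the two chains. Thus $j$ is visible exactly when $\lambda_{j^-,j}<\lambda_{j,j^+}$.

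Overmars and van Leeuwen [17] showed that the common lower tangent of two convex chains, separated by a vertical line and having at most $M$ points each, can be found with $O(\log M)$ operations and point accesses. A primitive step therefore costs $O(\log|\mathcal A|)$ operations and evaluations. This proves Theorem 2(b).

### D. The LAE Case

Let $\mathcal A$ be the set of input values. Every lower median belongs to $\mathcal A$. By Lemma 1, the digital problem then has the same optimal value as the problem in $\mathbb R^N$, as observed in [1].

Evaluating $C(h,i;\mu)$ requires, besides prefix sums of $\mathbf y$, the number and the sum of the values $y(n)\le\mu$ with $h<n\le i$. Insert the samples in time order into a balanced search tree that stores subtree counts and sums, and retain all versions by copying the updated paths. After $O(N\log N)$ preprocessing, an evaluation consists of one search in version $h$ and one in version $i$, and costs $O(\log N)$. Since $|\mathcal A|\le N$, part (b) gives part (c). This completes the proof of Theorem 2. ■

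## VI. Conclusions

The quantization principle of [1] has a counterpart for all convex losses. Under (A1) and (A2), with $T$ and $p$ fixed, the jumps of an optimal output pass through $O(N\log N)$ gates that do not otherwise depend on the constraint. For every fixed finite-state penalty this gives exact LS and LAE regression in near-linear worst-case time. It also gives digital regression with only logarithmic dependence on the alphabet size.

The bounds count arithmetic operations, not bit operations. We have not implemented the algorithm, and we do not claim that its logarithmic factors are optimal, or that it outperforms functional pruning on typical data.

We do not know whether $O(N)$ gates always suffice for fixed $T$ and $p$. Two extensions would also need new arguments. Penalties that depend on the position of a jump invalidate Lemma 2, and a prescribed minimum jump size invalidates Lemma 1.

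## VII. Appendix - Computing lo and hi by Pooling

We use the pooling algorithm for monotone regression [6], [7], and read off its intermediate results, as in [1]. Because medians can tie, we check that (2) is all it needs.

Fix a cell $B$. Call a pair $t<t'$ in $B$ *pooled* if $m(t,v)\ge m(v,t')$ for every $v\in B$ strictly between them. By (2), a pooled pair satisfies

$$m(t,v)\ge m(t,t')\ge m(v,t').\tag{9}$$

Consecutive elements of $B$ are pooled.

Suppose that $(t,t')$ and $(t',t'')$ are pooled, and that $m(t,t')\ge m(t',t'')$. Then $(t,t'')$ is pooled. For $v=t'$ this is the hypothesis. For the other $v$, (2) and (9) give

$$m(t,v)\ge m(t,t')\ge m(v,t'')\quad(t<v<t'),$$

$$m(t,v)\ge m(t',t'')\ge m(v,t'')\quad(t'<v<t'').$$

Scan $B$ from left to right. Maintain a stack of adjacent pooled pairs that joins $\min B$ to the current element $h$, with strictly increasing values of $m$. At each new element, push the pair it forms with its predecessor, and merge the top two pairs as long as their values fail to increase. The whole scan takes $O(|B|)$ evaluations.

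If the top pair is $(t,h)$, then $\mathrm{lo}_B(h)=m(t,h)$. Indeed, for $v\in B$ with $v<h$, the block $(v,h]$ is a final part of one stacked pair, followed by whole pairs. By (9) and the ordering of the stack, each of these has value at most $m(t,h)$. By (2), so does their union.

The symmetric scan from right to left yields $\mathrm{hi}_B(h)$ as the value of the leftmost pair.
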